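# A short proof of consistency for adaptive ℓ₁-penalized estimators of the sparse precision matrix

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* adaptive ℓ₁ penalty, graphical lasso, precision matrix, irrepresentability, confidence intervals.

We give a short proof of the finite-sample consistency theorem of Avanesov, Polzehl, and Tabelow 2016 for the adaptive graphical lasso. The estimation error solves an exact linear equation whose coefficients are controlled by the stationarity condition. No fixed-point theorem, series expansion or earlier consistency result is needed. The sparsity assumption becomes weaker and the error bound smaller, and the results on SCAD and on inference follow from the same lemma. Three of the original assertions, among them the absence of false negatives for the adaptive lasso, are false as printed. We give counterexamples and prove corrected versions.

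## 1. Introduction

Functional connectivity of the brain is often described by partial correlations between regions, and hence by a sparse precision matrix (Smith et al. 2011). To read a network from an estimate of this matrix one needs guarantees for its individual entries and for its zeros.

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. and centered, and let $\hat\Sigma=\frac1n\sum_k X_kX_k^T$. We study the estimator

$$\hat\Theta=\arg\min_{\Theta\in S^p_{++}}F(\Theta),\qquad F(\Theta)=\operatorname{tr}(\Theta\hat\Sigma)-\log\det\Theta+\sum_{i,j}\Lambda_{ij}|\Theta_{ij}|. \tag{1.1}$$

Here $S^p_{++}$ is the cone of positive-definite matrices. The weight matrix $\Lambda$ is symmetric, has zero diagonal and entries in $[0,\infty]$, and may depend on the data. We set $\infty\cdot0=0$.

For equal weights, the element-wise error bound and support recovery are due to Ravikumar et al. 2011, and confidence intervals to Janková and van de Geer 2015. Avanesov, Polzehl, and Tabelow 2016, cited below as APT, extended this theory to adaptive weights. Their Theorem 1, on the adaptive graphical lasso, is our main target.

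Following Ravikumar et al. 2011, APT restrict (1.1) to the true support, bound a Taylor remainder by a Neumann series, and locate the restricted solution by Brouwer's theorem. Strict dual feasibility then links the restricted and unrestricted problems. The consistency of the initial estimator is quoted. A fixed-point step is also used by Loh and Wainwright 2017 and in the sharper analysis of Graczyk et al. 2025. For general convex losses, Huang and Zhang 2012 instead assume irrepresentability throughout a neighborhood of the true parameter.

Localization is needed in those fixed-point proofs because the Taylor remainder is quadratic in the unknown error. We use the exact identity

$$\Sigma^*(\Theta-\Theta^*)\Theta^{-1}=\Sigma^*-\Theta^{-1}, \tag{1.2}$$

where $\Sigma^*$ and $\Theta^*$ are the true covariance and precision matrices. At a minimizer with small weights, stationarity already places $\Theta^{-1}$ element-wise close to $\Sigma^*$. Thus (1.2) is a positive-definite *linear* system for the error, and its matrix is known in advance to be close to $\Sigma^*\otimes\Sigma^*$. The argument for the ordinary linear lasso then applies.

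The ingredients are classical. Equation (1.2) is the resolvent identity. The bound on $\Theta^{-1}$ is the dual constraint of Banerjee, El Ghaoui, and d'Aspremont 2008. The linear argument is that of Zhao and Yu 2006 and Wainwright 2009. Cai, Liu, and Luo 2011 combine exact matrix identities with an element-wise constraint for a different estimator. Graczyk et al. 2025 also measure the error after multiplication by $\Sigma^*\otimes\Sigma^*$. To our knowledge, the use of (1.2) to remove the localization step is new.

Section 2 fixes notation and Section 3 states the results, with theorems numbered as in APT. The proofs are in Section 4, and sub-Sections 4.1 and 4.2 contain the entire proof of Theorem 1. Section 5 gives the counterexamples and Section 6 compares the two arguments.

## 2. Notation

We assume that $\Sigma^*$ is invertible and write $\Theta^*={\Sigma^*}^{-1}$ and $W=\hat\Sigma-\Sigma^*$. The support $S=\{(i,j):\Theta^*_{ij}\ne0\}$ includes the diagonal, and $S^c$ is its complement. Let $d$ be the largest number of non-zero entries in a row of $\Theta^*$, and put

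$$\theta_{min}=\min_{S}|\Theta^*_{ij}|,\qquad \rho=\min_{S^c}\Lambda_{ij},$$

with $\rho=\infty$ if $S^c$ is empty.

For matrices, $\|A\|_\infty=\max|A_{ij}|$, $\|A\|_1=\sum|A_{ij}|$ and $\langle A,B\rangle=\sum A_{ij}B_{ij}$. The largest absolute row sum is $|||A|||_\infty$. With $\Gamma^*=\Sigma^*\otimes\Sigma^*$, set

$$\kappa_{\Gamma^*}=|||(\Gamma^*_{SS})^{-1}|||_\infty,\quad \kappa_{\Sigma^*}=|||\Sigma^*|||_\infty,\quad \kappa_{\Theta^*}=|||\Theta^*|||_\infty,\quad K=d\,\kappa_{\Gamma^*}\kappa_{\Sigma^*}.$$

We fix $\delta=\delta_n>0$ and, like APT, work on the set $\mathcal T=\{\|W\|_\infty<\delta\}$.

## 3. Main results

### 3.1. Irrepresentability and sparsity assumptions

**Assumption 1.** *For some $\alpha\in(0,1]$ and all $e\in S^c$, $\ \|\Gamma^*_{eS}(\Gamma^*_{SS})^{-1}\|_1\le1-\alpha$.*

Put $\lambda=8\delta/\alpha$ and $r=2\kappa_{\Gamma^*}(\delta+\lambda)$. Call a number $\mu\ge0$ *admissible* if

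$$d\le\frac{\delta}{6(\delta+\mu)^2\kappa_{\Gamma^*}\kappa_{\Sigma^*}},\qquad\text{that is,}\qquad 6K(\delta+\mu)^2\le\delta. \tag{3.1}$$

**Assumption 2.** *The number $\lambda$ is admissible and $\theta_{min}>r$.*

The sparsity conditions of APT are (3.1) with $\max\{\kappa_{\Gamma^*}\kappa_{\Sigma^*},\kappa_{\Gamma^*}^2\kappa_{\Sigma^*}^3\}$ in place of $\kappa_{\Gamma^*}\kappa_{\Sigma^*}$. They therefore imply ours.

### 3.2. Adaptive graphical lasso

#### 3.2.1. Definition

The initial estimator $\hat\Theta^{init}$ solves (1.1) with all off-diagonal weights equal to $\lambda$. Given $\gamma\in(0,1]$, the estimator $\hat\Theta^{ada}$ solves (1.1) with off-diagonal weights $\lambda/|\hat\Theta^{init}_{ij}|^\gamma$, where $\lambda/0=\infty$ (Zou 2006; Fan, Feng, and Wu 2009).

#### 3.2.2. Consistency result

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mu_\gamma=\lambda/(\theta_{min}-r)^\gamma$ be admissible. Then on $\mathcal T$ both estimators exist and are unique,*

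$$\|\hat\Theta^{ada}-\Theta^*\|_\infty\le\kappa_{\Gamma^*}(2\delta+\mu_\gamma)\le2\kappa_{\Gamma^*}\left(\delta+\frac{\lambda}{(\theta_{min}-r)^\gamma}\right),$$

*and $\Theta^*_{ij}=0\Rightarrow\hat\Theta^{ada}_{ij}=0$. The converse implication holds if*

$$\theta_{min}>\kappa_{\Gamma^*}(2\delta+\mu_\gamma). \tag{3.2}$$

**Remark 1.** The larger error bound is that of APT. They state the converse implication without (3.2), and in that form it is false (sub-Section 5.1). Condition (3.2) follows from Assumption 2 whenever $(\theta_{min}-r)^\gamma\ge1/2$.

### 3.3. SCAD graphical lasso

#### 3.3.1. Definition

For $a>1$, the derivative of the SCAD penalty (Fan and Li 2001) is

$$q(x)=\min\left\{\lambda,\frac{(a\lambda-x)_+}{a-1}\right\},\qquad x\ge0.$$

The usual choice is $a=3.7$. Start from $\hat\Theta^{(0)}=\hat\Theta^{init}$, and let $\hat\Theta^{(k+1)}$ solve (1.1) with off-diagonal weights $q(|\hat\Theta^{(k)}_{ij}|)$ (Fan, Feng, and Wu 2009). The one-step estimator of Zou and Li 2008 is $\hat\Theta^{(1)}$. We write $\hat\Theta^{SCAD}$ for any limit point of the sequence.

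#### 3.3.2. Consistency results

**Theorem 2.** *Let Assumptions 1 and 2 hold. Then on $\mathcal T$ every iterate exists, is unique and has support exactly $S$. Moreover,*

$$\|\hat\Theta^{(1)}-\Theta^*\|_\infty\le\kappa_{\Gamma^*}\bigl(2\delta+q(\theta_{min}-r)\bigr).$$

**Theorem 3.** *Suppose in addition that $a\ge2$, and put $b=a\lambda-\theta_{min}+2\kappa_{\Gamma^*}\delta$. Then on $\mathcal T$ the support of $\hat\Theta^{SCAD}$ is $S$, and*

$$\|\hat\Theta^{SCAD}-\Theta^*\|_\infty\le\kappa_{\Gamma^*}(2\delta+\nu),\qquad 
\nu=\begin{cases}b_+/(a-1-\kappa_{\Gamma^*}),&\kappa_{\Gamma^*}<a-1,\\0,&\kappa_{\Gamma^*}\ge a-1.\end{cases}$$

**Remark 2.** APT also assume that $\hat\Sigma$ is non-singular, which excludes $p>n$. Their Theorem 2 has $2q$ in place of $q$. Their Theorem 3 claims the bound

$$2\kappa_{\Gamma^*}\left(\delta+\frac{b_+}{2\kappa_{\Gamma^*}+a-1}\right). \tag{3.3}$$

This follows from ours if $b\le0$ or $\kappa_{\Gamma^*}\le(a-1)/4$, but it is false in general (sub-Section 5.2).

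### 3.4. Inference result

The de-sparsified estimator of Janková and van de Geer 2015 is $\hat T=2\hat\Theta-\hat\Theta\hat\Sigma\hat\Theta$. Define

$$Z_{ijk}=(\Theta^*X_k)_i(\Theta^*X_k)_j-\Theta^*_{ij},\qquad\sigma_{ij}^2=\mathsf E Z_{ij1}^2,\qquad m_{ij}=\mathsf E|Z_{ij1}|^3.$$

**Theorem 4.** *Let Assumption 1 hold and let $\mu\le\lambda$ be admissible and non-random. Suppose that $\|\Lambda_S\|_\infty\le\mu$ and $\rho\ge\lambda$ on $\mathcal T$, and that $\mathbb P(\mathcal T)>0$, $\sigma_{ij}>0$ and $m_{ij}<\infty$. Put*

$$r_\mu=2\kappa_{\Gamma^*}(\delta+\mu),\qquad R=2dr_\mu\bigl(\kappa_{\Theta^*}\delta+(d\delta+\kappa_{\Sigma^*})r_\mu\bigr),\qquad \varepsilon=\frac{Am_{ij}}{\sigma_{ij}^3\sqrt n}+1-\mathbb P(\mathcal T),$$

*where $A<0.4748$ is the Berry–Esseen constant. Then for every real $c$,*

$$\Phi\left(\frac{\sqrt n(c-R)}{\sigma_{ij}}\right)-\varepsilon\le\mathbb P\{\hat T_{ij}-\Theta^*_{ij}<c\mid\mathcal T\}\le\Phi\left(\frac{\sqrt n(c+R)}{\sigma_{ij}}\right)+\varepsilon .$$

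Here $\Phi$ is the standard normal distribution function. Its arguments are misnormalized in APT (sub-Section 5.3).

## 4. Proofs

We first restate the assumptions in matrix form. For a matrix $U$ supported on $S$, symmetric or not, put $N(U)=\|(\Sigma^*U\Sigma^*)_S\|_\infty$. Since $\Gamma^*$ is the matrix of the map $U\mapsto\Sigma^*U\Sigma^*$, in vectorized form we have

$$U_S=(\Gamma^*_{SS})^{-1}(\Sigma^*U\Sigma^*)_S,\qquad(\Sigma^*U\Sigma^*)_{S^c}=\Gamma^*_{S^cS}(\Gamma^*_{SS})^{-1}(\Sigma^*U\Sigma^*)_S .$$

The definition of $\kappa_{\Gamma^*}$ and Assumption 1 give

$$\|U\|_\infty\le\kappa_{\Gamma^*}N(U),\qquad\|(\Sigma^*U\Sigma^*)_{S^c}\|_\infty\le(1-\alpha)N(U). \tag{4.1}$$

Each row of $U$ has at most $d$ non-zero entries, so for any matrix $E$,

$$\|\Sigma^*UE\|_\infty\le\kappa_{\Sigma^*}d\,\|U\|_\infty\|E\|_\infty\le K\|E\|_\infty N(U). \tag{4.2}$$

The weights on $S^c$ may be large or infinite, in which case stationarity says little about $\Theta^{-1}$ there. We therefore lower them to a level $\tau$ and cancel the noise on $S^c$. Define

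$$G(\Theta)=h(\Theta)-\log\det\Theta,\qquad h(\Theta)=\operatorname{tr}(\Theta\hat\Sigma)+\sum_S\Lambda_{ij}|\Theta_{ij}|+\sum_{S^c}\bigl(\tau|\Theta_{ij}|-W_{ij}\Theta_{ij}\bigr). \tag{4.3}$$

### 4.1. Existence and uniqueness of the minimizer of (4.3)

**Lemma 1.** *If $\Lambda_S$ is finite, $\tau\ge\delta$ and $K\delta<1$, then on $\mathcal T$ the function $G$ has a unique minimizer in $S^p_{++}$.*

*Proof.* For positive semidefinite $V$, all three terms of $h(V)$ are non-negative. If $h(V)=0$, then $V_{S^c}=0$ and $\operatorname{tr}(V\hat\Sigma)=0$, whence $V\hat\Sigma=0$. Thus $\Sigma^*V\Sigma^*=-\Sigma^*VW$. By (4.2), $N(V)\le K\delta N(V)$, so $V=0$.

By homogeneity and compactness, $h(\Theta)\ge c\operatorname{tr}\Theta$ on $S^p_{++}$ for some $c>0$. Hence $G(\Theta)\ge\sum_i(cx_i-\log x_i)$, where the $x_i$ are the eigenvalues of $\Theta$. The sublevel sets of $G$ are therefore compact subsets of $S^p_{++}$, and a minimizer exists. It is unique by strict convexity. □

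### 4.2. Proof of the adaptive lasso consistency result

**Lemma 2.** *Let Assumption 1 hold and let $\mu$ be admissible. On $\mathcal T$, if*

$$\|\Lambda_S\|_\infty\le\mu\qquad\text{and}\qquad\rho\ge(1-\alpha)\mu+4\delta,$$

*then (1.1) has a unique solution, and*

$$\hat\Theta_{S^c}=0,\qquad\|\hat\Theta-\Theta^*\|_\infty\le\kappa_{\Gamma^*}(2\delta+\mu).$$

Since $\alpha\lambda=8\delta$, the condition on $\rho$ holds whenever $\mu\le\lambda\le\rho$.

*Proof.* Take $\tau=(1-\alpha)\mu+3\delta$. By (3.1) we have $K\delta\le1/6$, so $G$ has a unique minimizer $\Theta$. Since $\rho\ge\tau+\delta$, we have $G\le F$, with equality on matrices supported on $S$. It is thus enough to prove the two conclusions for $\Theta$, which is then also the unique minimizer of $F$.

Put $\Delta=\Theta-\Theta^*$ and $E=\Theta^{-1}-\Sigma^*$. Stationarity of $G$ gives a subgradient $Z\in\partial\|\Theta\|_1$ with $E_{ij}=W_{ij}+\Lambda_{ij}Z_{ij}$ on $S$ and $E_{ij}=\tau Z_{ij}$ on $S^c$. Hence

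$$\|E_S\|_\infty\le\mu+\delta,\qquad\|E\|_\infty\le3(\mu+\delta),\qquad E_{ij}\Theta_{ij}=\tau|\Theta_{ij}|\ \text{ on }S^c. \tag{4.4}$$

On the space of all $p\times p$ matrices consider the linear map

$$LU=\Sigma^*U\Theta^{-1}=\Sigma^*U\Sigma^*+\Sigma^*UE.$$

By (1.2), $L\Delta=-E$. The map is positive definite, because $\langle U,LU\rangle$ is the squared Frobenius norm of ${\Sigma^*}^{1/2}U\Theta^{-1/2}$. Its $S\times S$ block is therefore invertible, and there is a $U$ supported on $S$ with

$$(LU)_S=-E_S .$$

We bound $U$ and then show that $\Delta=U$.

By (4.4) and (3.1), $K\|E\|_\infty\le\delta/(2\mu+2\delta)\le\delta/(\mu+2\delta)$. So (4.2) gives

$$N(U)\le\|E_S\|_\infty+\|\Sigma^*UE\|_\infty\le\mu+\delta+\frac{\delta}{\mu+2\delta}N(U).$$

This inequality is linear in $N(U)$. It yields $N(U)\le\mu+2\delta$, and hence $\|\Sigma^*UE\|_\infty\le\delta$. By (4.1),

$$\|U\|_\infty\le\kappa_{\Gamma^*}(\mu+2\delta),\qquad\|(LU)_{S^c}\|_\infty\le(1-\alpha)(\mu+2\delta)+\delta\le\tau. \tag{4.5}$$

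Now $L(\Delta-U)=-E-LU$ vanishes on $S$, while $\Delta-U$ equals $\Theta$ on $S^c$. By (4.4) and (4.5),

$$\langle\Delta-U,L(\Delta-U)\rangle=-\sum_{S^c}\bigl(\tau|\Theta_{ij}|+\Theta_{ij}(LU)_{ij}\bigr)\le0 .$$

Positive definiteness forces $\Delta=U$, and both conclusions follow. □

*Proof of Theorem 1.* Lemma 2 with $\mu=\lambda$ shows that $\hat\Theta^{init}$ vanishes on $S^c$ and that $\|\hat\Theta^{init}-\Theta^*\|_\infty\le r$. The adaptive weights are therefore infinite on $S^c$ and at most $\mu_\gamma$ on $S$. Lemma 2 with $\mu=\mu_\gamma$ now gives the error bound and $\hat\Theta^{ada}_{S^c}=0$. Under (3.2) the error is smaller than $\theta_{min}$, so no entry in $S$ is estimated as zero. □

### 4.3. Proof of the SCAD consistency results

Write $\kappa=\kappa_{\Gamma^*}$ and define

$$\mu_0=\lambda,\qquad\mu_{k+1}=q\bigl(\theta_{min}-\kappa(2\delta+\mu_k)\bigr).$$

All $\mu_k$ lie in $[0,\lambda]$. They are therefore admissible, and $\kappa(2\delta+\mu_k)\le r<\theta_{min}$.

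*Proof of Theorem 2.* Suppose that the weights defining $\hat\Theta^{(k)}$ equal $\lambda$ on $S^c$ and are at most $\mu_k$ on $S$, as is the case for $k=0$. By Lemma 2, $\hat\Theta^{(k)}$ vanishes on $S^c$ and

$$\|\hat\Theta^{(k)}-\Theta^*\|_\infty\le\kappa(2\delta+\mu_k)\le r<\theta_{min}. \tag{4.6}$$

So its support is $S$. As $q$ is non-increasing and $q(0)=\lambda$, the next weights equal $\lambda$ on $S^c$ and are at most $\mu_{k+1}$ on $S$. By induction, (4.6) holds for all $k$. Finally, $\mu_1\le q(\theta_{min}-r)$. □

*Proof of Theorem 3.* The map $\mu_k\mapsto\mu_{k+1}$ is non-decreasing and $\mu_1\le\mu_0$. So $\mu_k$ decreases to a limit $\mu\in[0,\lambda]$, and $(a-1)\mu\le(b+\kappa\mu)_+$. By (4.6), it suffices to show that $\mu\le\nu$.

Suppose that $\mu>0$, so that $(a-1-\kappa)\mu\le b$. For $\kappa<a-1$ this is the claim. For $\kappa\ge a-1\ge1$ it is impossible, because $\theta_{min}>r$ gives

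$$b<(a-2\kappa)\lambda\le(a-1-\kappa)\lambda\le(a-1-\kappa)\mu.\qquad\square$$

### 4.4. Proof of the inference result

Given Lemma 2, the argument is that of Janková and van de Geer 2015 and of APT.

*Proof of Theorem 4.* On $\mathcal T$, Lemma 2 shows that $\Delta=\hat\Theta-\Theta^*$ is supported on $S$ and that $\|\Delta\|_\infty\le r_\mu$. Expanding the definition of $\hat T$ gives

$$\hat T-\Theta^*+\Theta^*W\Theta^*=-\Delta W\Theta^*-\Theta^*W\Delta-\Delta(\Sigma^*+W)\Delta .$$

Every entry on the right has absolute value at most $2dr_\mu\kappa_{\Theta^*}\delta+dr_\mu^2(\kappa_{\Sigma^*}+d\delta)\le R$. Thus on $\mathcal T$ the error $\hat T_{ij}-\Theta^*_{ij}$ is within $R$ of

$$Y=-(\Theta^*W\Theta^*)_{ij}=-\frac1n\sum_kZ_{ijk}.$$

The probability in the theorem therefore lies between $\mathbb P\{Y<c-R\mid\mathcal T\}$ and $\mathbb P\{Y<c+R\mid\mathcal T\}$. By the law of total probability, removing the conditioning changes each of these by at most $1-\mathbb P(\mathcal T)$. The Berry–Esseen inequality (Appendix A) completes the proof. □

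## 5. Counterexamples

Take a Gaussian sample with

$$\Sigma^*=t\begin{pmatrix}1&s\\s&1\end{pmatrix},\qquad t>0,\qquad0<s\le2.5\cdot10^{-4},\qquad\delta=10^{-6}t .$$

Then $\mathbb P(\mathcal T)\to1$ as $n\to\infty$, and

$$d=2,\qquad\kappa_{\Sigma^*}=t(1+s),\qquad\kappa_{\Gamma^*}=\frac1{t^2(1-s)^2},\qquad\theta_{min}=\frac s{t(1-s^2)}.$$

Assumption 1 holds for every $\alpha$, since $S^c$ is empty. (An independent third coordinate of variance $t$ makes $S^c$ non-empty and changes none of the constants or conclusions.) The stronger sparsity condition of APT holds for all $\mu\le200\delta$, because the maximum in it is below $1.01/t$ and $12\cdot201^2\cdot1.01<10^6$.

If $\hat\Sigma_{12}>0$, the stationarity condition of (1.1) gives

$$\hat\Theta_{12}=-\frac{y}{\hat\Sigma_{11}\hat\Sigma_{22}-y^2},\qquad y=(\hat\Sigma_{12}-\Lambda_{12})_+ . \tag{5.1}$$

### 5.1. A false negative of the adaptive lasso

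Fix any $\gamma\in(0,1]$. Take $\alpha=1$ and $s=4\cdot10^{-5}$, and choose $t$ so that $\theta_{min}^\gamma=1/8$. Then $\lambda=8\delta$, $\Sigma^*_{12}=40\delta$, $r<\theta_{min}/2$ and $\mu_\gamma\le16\lambda=128\delta$. All hypotheses of Theorem 1 of APT hold.

On $\mathcal T$ we have $|\hat\Theta^{init}_{12}|\le\theta_{min}+r\le\frac32\theta_{min}$. The adaptive weight therefore satisfies

$$\Lambda_{12}\ge\tfrac{16}3\lambda>41\delta>\hat\Sigma_{12}>0 .$$

By (5.1), $\hat\Theta^{ada}_{12}=0$ on all of $\mathcal T$, although $\Theta^*_{12}\ne0$.

### 5.2. The bound for the SCAD limit

Take $t=1$, $a=3.7$ and $\alpha=0.08$, so that $\lambda=100\delta$, and let $s=2.5\lambda$. Then $1<\kappa_{\Gamma^*}<1.001$ and $\theta_{min}>2.5\lambda>r$, and $\hat\Sigma$ is non-singular on $\mathcal T$. All hypotheses of Theorem 3 of APT hold. Since $b<1.23\lambda$, the bound (3.3) is below $0.55\lambda$.

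On $\mathcal T$, if the current weight is at least $0.65\lambda$, then $y\le1.86\lambda$ and (5.1) gives $|\hat\Theta_{12}|\le1.9\lambda$. The next weight is then at least $q(1.9\lambda)=2\lambda/3>0.65\lambda$. The first weight is $\lambda$, so this applies to every iterate. Hence the error of $\hat\Theta^{SCAD}$ is at least $0.6\lambda$.

### 5.3. The normalization in the inference result

APT print the arguments of $\Phi$ as $\sigma_{ij}c/\sqrt n\pm R/(\sigma_{ij}\sqrt n)$. In either model above, fix $\Lambda_{12}=\mu=\lambda$ and $c>R$, and let $n\to\infty$. Their upper bound tends to $1/2$, whereas the probability tends to $1$ by Theorem 4.

## 6. Discussion

The proof of Theorem 1 consists of an existence argument, the stationarity condition, one linear inequality and the positivity of one quadratic form. Lemma 2 replaces Lemmas 3–5 of APT, as well as the consistency theorem and the remainder bound that they import from Ravikumar et al. 2011. It covers equal, vanishing and infinite weights at once.

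The gain in the assumptions has the same origin as the gain in length. The Taylor remainder is bounded by a multiple of $d\kappa_{\Sigma^*}^3\|\Delta\|_\infty^2$, and only after $\Delta$ is known to be small. The term $\Sigma^*UE$ is bounded by $d\kappa_{\Sigma^*}\|U\|_\infty\|E\|_\infty$, and $\|E\|_\infty$ is controlled from the start. This relaxes the sparsity condition by the factor $\kappa_{\Gamma^*}\kappa_{\Sigma^*}^2$, which is at least $1$ because $|||\Gamma^*_{SS}|||_\infty\le\kappa_{\Sigma^*}^2$. We make no claim that the constants are optimal.

## Appendix A. The Berry–Esseen inequality

**Lemma 3** (Shevtsova 2011, 2013)**.** *There is an absolute constant $A<0.4748$ with the following property. If $\xi_1,\dots,\xi_n$ are i.i.d. with mean zero, variance $\sigma^2>0$ and finite third absolute moment, then*

$$\sup_x\left|\mathbb P\left\{\frac{\xi_1+\dots+\xi_n}{\sigma\sqrt n}<x\right\}-\Phi(x)\right|\le\frac{A\,\mathsf E|\xi_1|^3}{\sigma^3\sqrt n}.$$
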